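# The Exact Penalty Threshold of a Nonsmooth Invex Fuzzy Optimization Problem in n Variables Is Determined by n Membership Levels under Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the absolute value penalty method for locally Lipschitz problems in ℝⁿ with a fuzzy objective and crisp inequality constraints. We assume that the uppermost endpoint function is coercive on the feasible set and that, at all points near the efficient set, any n+1 of the endpoint and constraint functions are invex with a common kernel. No constraint qualification is imposed. We define a number ρ\* from the Lagrange multipliers of convex combinations of at most n endpoint functions. We prove that the original and the penalized problem have the same (weakly) nondominated solutions for every parameter above ρ\* and for no parameter below it. Thus the penalization is exact if and only if ρ\* is finite. For n ≥ 2, neither of the numbers n and n+1 can be lowered. Under the Slater condition and a lower bound on the objective, we obtain an explicit sufficient parameter. In that case it is enough to have either coercivity and invexity at the efficient points, or invexity everywhere with a locally bounded common kernel.

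**Key-Words:** fuzzy optimization, invex function, Clarke generalized gradient, nondominated solution, absolute value penalty function, least exact penalty parameter, Helly's theorem.

## 1 Introduction

Fuzzy optimization, which goes back to [1], models decisions whose cost is known only imprecisely. A fuzzy cost has two endpoints at each membership level α ∈ [0,1]. Minimizing it is therefore a problem with a continuum of criteria, and its solutions are understood as (weakly) nondominated points, [2]. Optimality conditions for nonsmooth problems of this kind are known under invexity, [3], and under generalized invexity, [4].

An exact penalty method replaces a constrained problem by a single unconstrained one. For scalar convex programs, the admissible penalty parameters are governed by the Lagrange multipliers, [5], and can be estimated from a Slater point, [6], [7]. Scalar invex problems were treated in [8], and general scalar criteria are given in [9], [10]. For vector problems, local exactness is equivalent to local calmness, [11]. Global equivalence holds for cone-Lipschitz objectives when the constraints have a global error bound, [12]. The l₁ penalty was applied to invex multiobjective problems in [13] and to multiobjective interval-valued problems in [14].

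The closest work is that of Antczak, [15]. There the penalization is called exact if the two solution sets coincide for all parameters above one threshold, [15, Definition 19]. The main result, [15, Theorem 7], compares the two problems at a given point, assuming invexity at that point, the Slater condition and a compact feasible set. The parameter required in its proof depends on the point. In particular, the bound (54) in [15] has the constraint violation of the penalized solution in its denominator, and this solution changes with the parameter. That argument therefore gives neither a threshold for the whole solution set nor a necessary condition for exactness.

In this paper we determine the threshold. Theorem 3 shows that it equals a number ρ\* formed from the multipliers of convex combinations of at most n endpoint functions. The hypotheses are coercivity of the uppermost endpoint function on the feasible set and, near the efficient set, invexity of every n+1 of the functions with a common kernel. We need no constraint qualification, error bound or bounded feasible set, and no continuity or uniform Lipschitz constant with respect to α.

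Under the Slater condition and a lower bound on the objective, Theorem 4 estimates ρ\* and needs invexity only at efficient points. This yields exactness with one threshold in the setting of [15]. Theorem 5 replaces coercivity by a locally bounded global kernel. We then deduce finite termination of the penalty algorithm and give examples showing that the results are sharp. In particular, the threshold cannot in general be found one level at a time, and exactness can fail if the kernel depends on α.

## 2 Notations and Preliminaries

Let 𝓕(ℝ) be the set of fuzzy numbers, that is, of normal, quasi-concave, upper semicontinuous functions ℝ → [0,1] with compact support. By [16], intervals $[a^L_\alpha,a^R_\alpha]$, α ∈ [0,1], are the level sets of a fuzzy number $\tilde a$ exactly when the following hold: $a^L_\alpha$ is nondecreasing, $a^R_\alpha$ is nonincreasing, both are left-continuous on (0,1] and right-continuous at 0, and $a^L_1\le a^R_1$.

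We index the endpoints by T = [0,1] × {L,R} and write them as $a_t$, t ∈ T. They are bounded, since
$$a^L_0\le a_t\le a^R_0\quad\text{for all }t\in T.\tag{1}$$
We write $\tilde a\leqq\tilde b$ if $a_t\le b_t$ for all t. Adding a real number to $\tilde a$ adds it to each endpoint.

**Definition 1.** A relation ⊲ on 𝓕(ℝ) is a *dominance relation* if

- (D1) $\tilde a\lhd\tilde b$ implies $\tilde a\leqq\tilde b$ and $\tilde a\ne\tilde b$;
- (D2) $\tilde a+\varepsilon\leqq\tilde b$ for some ε > 0 implies $\tilde a\lhd\tilde b$;
- (D3) $\tilde a\lhd\tilde b\leqq\tilde c$ implies $\tilde a\lhd\tilde c$.

**Remark 1.** Nondominated solutions in [15, (10)] are defined by the relation "$\tilde a\leqq\tilde b$, with a strict inequality at every level". Weakly nondominated solutions in [15, (9)] are defined by "$\tilde a\leqq\tilde b$, with strict inequalities for all left endpoints or for all right endpoints". Both are dominance relations, and so is the Pareto relation "$\tilde a\leqq\tilde b$, $\tilde a\neq\tilde b$".

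For a locally Lipschitz h: ℝⁿ → ℝ, let ∂h(u) be the Clarke generalized gradient. The Clarke directional derivative is $h^0(u;d)=\max\{\xi^Td:\xi\in\partial h(u)\}$. We use the following facts from [17].

- If u is a local minimizer of h, then 0 ∈ ∂h(u).
- For finite sums, $\partial(\sum\lambda_ih_i)(u)\subset\sum\lambda_i\partial h_i(u)$.
- The generalized gradient of a finite maximum lies in the convex hull of the generalized gradients of the active functions.
- (Fritz John rule.) If u minimizes h subject to finitely many locally Lipschitz constraints $g_j\le0$, then $0\in\nu_0\partial h(u)+\sum\nu_j\partial g_j(u)$ and $\nu_jg_j(u)=0$ for some nonnegative multipliers, not all zero.

We also use two theorems of convexity. By Helly's theorem, finitely many convex sets in ℝⁿ have a common point if every n+1 or fewer of them do. By Carathéodory's theorem, if a system of n+1 linear equations has a nonnegative solution, then it has one with at most n+1 nonzero entries.

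**Lemma 1.** *Let K ⊂ ℝⁿ be compact and let $h_t$, t ∈ T, be continuous.*

*(i) For each z ∈ K there is w ∈ K such that $h_t(w)\le h_t(z)$ for all t, and $(h_t(w))_t$ is minimal, in the componentwise order, among the values taken on K.*

*(ii) If no point of K satisfies $h_t\le c_t$ for all t, then there are a finite B ⊂ T and ε > 0 such that $\max_{t\in B}(h_t-c_t)>2\varepsilon$ on K.*

*Proof.* The sublevel sets associated with a chain of values are nested, compact and nonempty. Hence every chain has a lower bound, and Zorn's lemma gives (i). For (ii), cover K by finitely many of the open sets $\{h_t>c_t\}$. The corresponding maximum is continuous and positive on K. ∎

## 3 Families of Nondifferentiable Invex Functions

**Definition 2.** A family ℋ of locally Lipschitz functions on ℝⁿ is *invex at u* if for each x ∈ ℝⁿ there is η(x,u) ∈ ℝⁿ such that
$$h(x)-h(u)\ge h^0(u;\eta(x,u))\quad\text{for all }h\in\mathcal H.\tag{2}$$
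We call η a *kernel*. The family is *k-wise invex at u* if each subfamily with at most k members is invex at u, with a kernel that may depend on the subfamily.

Finite invex families are characterized in [18], [19]. In the next lemma, part (ii) is the elementary half of that characterization, and the assertion about $h^+=\max\{0,h\}$ is known from [13].

**Lemma 2.** *Let ℋ be (n+1)-wise invex at u. Let each of $p_1,\dots,p_r$ be a finite nonnegative linear combination of functions h and h⁺ with h ∈ ℋ.*

*(i) The family $\{p_1,\dots,p_r\}$ is invex at u.*

*(ii) If $\lambda_i\ge0$ and $0\in\sum\lambda_i\partial p_i(u)$, then u minimizes $\sum\lambda_ip_i$ on ℝⁿ.*

*Proof.* Fix x. The sets $\{d:h^0(u;d)\le h(x)-h(u)\}$ are convex. By Helly's theorem, one vector η satisfies (2) for the finitely many h involved.

The number $(h^+)^0(u;\eta)$ equals $h^0(u;\eta)$ if h(u) > 0, equals 0 if h(u) < 0, and is at most $\max\{0,h^0(u;\eta)\}$ if h(u) = 0. In each case it is at most h⁺(x) − h⁺(u). The sum rule now gives (i).

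For (ii), choose $\xi_i\in\partial p_i(u)$ with $\sum\lambda_i\xi_i=0$. Then $\sum\lambda_i(p_i(x)-p_i(u))\ge\sum\lambda_i\xi_i^T\eta=0$. ∎

The following lemma is proved by a continuation argument of viability type. It is needed only for Theorem 5.

**Lemma 3.** *Let ℋ be invex at every point of ℝⁿ, with a kernel such that η(x,·) is locally bounded for each x. Fix u, x, x′ ∈ ℝⁿ and θ ∈ [0,1], and put $a_h=(1-\theta)h(x)+\theta h(x')$. For every sufficiently small s₀ > 0 there is z ∈ ℝⁿ with*
$$h(z)\le(1-s_0)h(u)+s_0a_h\quad\text{for all }h\in\mathcal H.$$

*Proof.* Let M ≥ 1 bound ‖η(x,z)‖ and ‖η(x′,z)‖ for ‖z − u‖ ≤ 1, and let 0 < s₀ ≤ 1/(2M). Fix a finite 𝒜 ⊂ ℋ and ε > 0. Consider the pairs (z,s) satisfying
$$0\le s\le s_0,\qquad\|z-u\|\le2Ms,\qquad h(z)\le(1-s)h(u)+s(a_h+\varepsilon)\quad(h\in\mathcal A).\tag{3}$$
They form a compact set containing (u,0). Take a pair with the largest s, and suppose that s < s₀.

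Put d = (1−θ)η(x,z) + θη(x′,z). If the inequality for h in (3) is active, then sublinearity of $h^0(z;\cdot)$ gives
$$h^0(z;d)\le a_h-h(z)=(1-s)\big(a_h+\varepsilon-h(u)\big)-\varepsilon.$$
Hence the pair (z + τd, s + τ(1−s)) satisfies this inequality for small τ > 0. The inactive inequalities persist by continuity. The bound on the distance persists because ‖d‖ ≤ M ≤ 2M(1−s). This contradicts the maximality of s.

Thus, for s = s₀, the set of z satisfying (3) is nonempty and compact. As 𝒜 and ε vary, these sets have the finite intersection property. Any common point is the required z. ∎

## 4 The Fuzzy Optimization Problem and Its Multipliers

Consider the problem
$$\tilde f(x)\to\min\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,m,\tag{FO}$$
where $\tilde f$: ℝⁿ → 𝓕(ℝ). Each endpoint function $f_t$ and each $g_j$ is assumed to be locally Lipschitz, and the feasible set Ω is assumed to be nonempty. From now on,
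$$\mathcal H=\{f_t:t\in T\}\cup\{g_1,\dots,g_m\},\qquad\varphi=\sum_{j=1}^m g_j^+.$$

**Definition 3.** For a dominance relation ⊲, the *solution set* S of (FO) consists of the points u ∈ Ω for which no y ∈ Ω satisfies $\tilde f(y)\lhd\tilde f(u)$. The solution set for the Pareto relation is the *efficient set* E.

By (D1), E ⊂ S for every dominance relation. Our two main hypotheses are:

**(C)** The set $\{y\in\Omega:f^R_0(y)\le c\}$ is bounded for every c ∈ ℝ.

**(I)** The family ℋ is (n+1)-wise invex at each point of an open set U ⊃ E.

Condition (C) holds, in particular, when Ω is compact.

**Lemma 4.** *Assume (C), and put $Z(y)=\{z\in\Omega:\tilde f(z)\leqq\tilde f(y)\}$ for y ∈ Ω. Then Z(y) is compact and meets E. If y ∈ E, then Z(y) ⊂ E.*

*Proof.* The set Z(y) is closed, and it is bounded by (C). A minimal point of Z(y), given by Lemma 1(i), is efficient. If y ∈ E, then $\tilde f$ is constant on Z(y). ∎

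A *weight* is a finitely supported function μ: T → [0,1] with $\sum_t\mu_t=1$. Let $\mathcal M_k$ be the set of weights with at most k nonzero values. For any family $(c_t)$ of numbers or functions we write $c_\mu=\sum_t\mu_tc_t$.

Let $v(\mu)=\inf_\Omega f_\mu$, and let X(μ) be the set of minimizers of $f_\mu$ on Ω. For u ∈ X(μ), let Λ(μ,u) be the set of ν ∈ ℝᵐ satisfying the Karush-Kuhn-Tucker conditions
$$0\in\sum_t\mu_t\partial f_t(u)+\sum_j\nu_j\partial g_j(u),\qquad\nu_j\ge0,\qquad\nu_jg_j(u)=0.\tag{4}$$

**Definition 4.** With the conventions inf ∅ = +∞ and sup ∅ = 0, put
$$\kappa(\mu,u)=\inf_{\nu\in\Lambda(\mu,u)}\max_j\nu_j,\qquad\rho^{(k)}=\sup\{\kappa(\mu,u):\mu\in\mathcal M_k,\ u\in X(\mu)\},\qquad\rho^*=\rho^{(n)}.\tag{5}$$

The next lemma is the usual scalar link between multipliers and penalties, [5], [8], in the form that we need.

**Lemma 5.** *Assume (C), and let ℋ be (n+1)-wise invex at each point of E. Let μ be a weight with X(μ) ≠ ∅, and let 0 ≤ ρ < ∞. Then X(μ) ∩ E ≠ ∅, and the following are equivalent:*

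*(a) κ(μ,u) ≤ ρ for some u ∈ X(μ) ∩ E;*

*(b) $f_\mu+\rho\varphi\ge v(\mu)$ on ℝⁿ;*

*(c) κ(μ,u) ≤ ρ for all u ∈ X(μ).*

*Proof.* Lemma 4 shows that X(μ) meets E, so (c) implies (a).

Let u be as in (a) and let ν ∈ Λ(μ,u). By Lemma 2, for all x,
$$v(\mu)\le f_\mu(x)+\sum_j\nu_jg_j(x)\le f_\mu(x)+(\max_j\nu_j)\,\varphi(x).$$
Taking the infimum over ν gives (b).

Under (b), each u ∈ X(μ) minimizes $f_\mu+\rho\varphi$ on ℝⁿ. The sum and maximum rules give (4) with $\nu_j\le\rho$, which is (c). ∎

## 5 Exactness of the Absolute Value Fuzzy Penalty Function Method

For ρ ≥ 0, the penalized problem is
$$\tilde P(x,\rho)=\tilde f(x)+\rho\varphi(x)\to\min,\qquad x\in\mathbb R^n.\tag{FP(ρ)}$$
Its solution set S(ρ) consists of the points u ∈ ℝⁿ for which no x ∈ ℝⁿ satisfies $\tilde P(x,\rho)\lhd\tilde P(u,\rho)$. Clearly S(ρ) ∩ Ω ⊂ S.

**Definition 5.** [15] The penalization is *exact* if S(ρ) = S for all sufficiently large ρ.

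We begin with a standard domination argument; compare [12].

**Proposition 1.** *Let $\bar\rho\ge0$, and suppose that*
$$\text{for each }x\in\mathbb R^n\text{ there is }y\in\Omega\text{ with }\tilde f(y)\leqq\tilde P(x,\bar\rho).\tag{6}$$
*Then S(ρ) = S for every $\rho>\bar\rho$ and every dominance relation.*

*Proof.* For x ∉ Ω, (6) gives y ∈ Ω with $\tilde f(y)+\varepsilon\leqq\tilde P(x,\rho)$, where $\varepsilon=(\rho-\bar\rho)\varphi(x)>0$. By (D2), x ∉ S(ρ). Hence S(ρ) ⊂ S.

Conversely, let u ∈ S and suppose that $\tilde P(x,\rho)\lhd\tilde f(u)$. Then x ∉ Ω, and the point y above satisfies $\tilde f(y)+\varepsilon\leqq\tilde f(u)$. This contradicts u ∈ S. ∎

We now prove that every parameter above ρ\* is exact. Since no constraint qualification is available, we produce multipliers at nearby, possibly infeasible, points by an auxiliary penalization, a device from [20]. We reduce their number before passing to the limit. Reductions to n+1 functions are classical under convexity and strict quasiconvexity, [21], [22]. Here one of the n+1 places must be taken by a constraint.

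**Theorem 1.** *Assume (C), (I) and ρ\* < ∞. Then (6) holds with $\bar\rho=\rho^*$. Consequently, S(ρ) = S for every ρ > ρ\* and every dominance relation.*

*Proof.* Write $P_t=f_t+\rho^*\varphi$ and fix x ∈ ℝⁿ. For each finite A ⊂ T containing (0,R), the set
$$Y_A=\{y\in\Omega:f_t(y)\le P_t(x)\text{ for all }t\in A\}$$
is compact by (C). By the finite intersection property, it suffices to show that each $Y_A$ is nonempty. By (C) and Lemma 4, the function
$$\Phi(y)=\max_{t\in A}\big(f_t(y)-P_t(x)\big)\tag{7}$$
attains its minimum β over Ω at a point u ∈ E. We must show that β ≤ 0. Suppose that β > 0.

*Step 1: localization.* By Lemma 4, there is a compact K ⊂ U with Z(u) ⊂ int K. By Lemma 1(ii), there are a finite B ⊃ A and ε > 0 such that
$$\max_{t\in B}\big(f_t(z)-f_t(u)\big)>2\varepsilon\quad\text{for all }z\in\Omega\cap\operatorname{bd}K.$$
Put $c_t=(1-\theta)f_t(u)+\theta P_t(x)$, where θ ∈ (0,1) is so small that $|c_t-f_t(u)|\le\varepsilon$ for t ∈ B. For every weight μ, the number $c_\mu$ is a convex combination of $P_\mu(u)$ and $P_\mu(x)$. Therefore
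$$\inf_{\mathbb R^n}P_\mu\le c_\mu.\tag{8}$$

Let $\Psi=\max_{t\in B}(f_t-c_t)$. For t ∈ A we have $c_t-P_t(x)\le(1-\theta)\beta$. Hence Ψ ≥ Φ − (1−θ)β ≥ θβ on Ω. Moreover, Ψ(u) ≤ ε, while Ψ > ε on Ω ∩ bd K. Thus $\gamma=\min_{\Omega\cap K}\Psi$ is positive and is attained only in int K.

*Step 2: multipliers at nearby points.* For k = 1, 2, …, let $z_k$ minimize Ψ + kφ on K. Then $\Psi(z_k)+k\varphi(z_k)\le\gamma$, so $\varphi(z_k)\to0$. Along a subsequence, $z_k\to\bar z\in\Omega\cap K$ with $\Psi(\bar z)=\gamma$. For large k in this subsequence, $z_k\in\operatorname{int}K$ and $\Psi(z_k)>0$.

For these k we have $0\in\partial(\Psi+k\varphi)(z_k)$. By the sum and maximum rules, we can choose $\xi_t\in\partial f_t(z_k)$ for the indices t active in $\Psi(z_k)$, and $\zeta_j\in\partial g_j(z_k)$ for the indices j with $g_j(z_k)\ge0$, so that the system
$$\sum_t\mu_t\xi_t+\sum_j\nu_j\zeta_j=0,\qquad\sum_t\mu_t=1\tag{9}$$
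has a nonnegative solution. It consists of n+1 equations, so it has a nonnegative solution $(\mu^k,\nu^k)$ with at most n+1 nonzero entries. We extend this solution by zero to the remaining indices. Lemma 2, applied at $z_k\in U$, yields
$$f_{\mu^k}(y)+\sum_j\nu^k_jg_j(y)\ \ge\ f_{\mu^k}(z_k)+\sum_j\nu^k_jg_j(z_k)\ \ge\ c_{\mu^k}+\Psi(z_k)\quad\text{for all }y\in\mathbb R^n.\tag{10}$$
If $\nu^k=0$, then (10) contradicts (8), because $P_{\mu^k}\ge f_{\mu^k}$. Hence $\nu^k\ne0$, and so $\mu^k\in\mathcal M_n$.

*Step 3: passage to the limit.* All $\mu^k$ are supported in the finite set B, so a subsequence converges to some $\mu\in\mathcal M_n$. For y ∈ Ω, (10) gives $f_{\mu^k}(y)\ge c_{\mu^k}+\Psi(z_k)$. In the limit,
$$f_\mu(y)\ge c_\mu+\gamma=c_\mu+\Psi(\bar z)\ge f_\mu(\bar z).$$
Thus $\bar z\in X(\mu)$ and $v(\mu)=c_\mu+\gamma$. By (5) and Lemma 5, $P_\mu\ge c_\mu+\gamma$ on ℝⁿ. This contradicts (8).

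Hence (6) holds, and Proposition 1 gives the last assertion. ∎

For the converse, it is not enough to find a point at which a penalized weighted sum falls below its constrained minimum. The penalized problem need not be coercive, so such a point need not lie above any solution of (FP(ρ)). We construct an infeasible solution near the efficient set instead.

**Theorem 2.** *Assume (C) and (I). If S(ρ) = S for one ρ ≥ 0 and one dominance relation, then $\rho\ge\rho^{(k)}$ for every k.*

*Proof.* Write $\tilde P=\tilde P(\cdot,\rho)$ and $P_t=f_t+\rho\varphi$. Let μ be a weight with X(μ) ≠ ∅, and take u ∈ X(μ) ∩ E. By Lemma 5, it suffices to prove that $P_\mu\ge v(\mu)$ on ℝⁿ. Suppose that $P_\mu(x)<v(\mu)$ for some x.

*Step 1: a barrier.* We have u ∈ E ⊂ S = S(ρ). By (D3), every z ∈ ℝⁿ with $\tilde P(z)\leqq\tilde f(u)$ also lies in S(ρ). Such a point is therefore feasible and belongs to Z(u). Choose a compact K ⊂ U with Z(u) ⊂ int K. Lemma 1(ii) gives a finite B ⊂ T and ε > 0 with
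$$\max_{t\in B}\big(P_t(z)-f_t(u)\big)>2\varepsilon\quad\text{for all }z\in\operatorname{bd}K.\tag{11}$$

*Step 2: convex combinations of values.* Let w ∈ K satisfy $\tilde P(w)\leqq\tilde f(u)+\varepsilon/2$, and let y ∈ ℝⁿ. By (1), we can choose θ ∈ (0,1) so small that the numbers
$$c_t=(1-\theta)P_t(w)+\theta P_t(y)$$
satisfy $|c_t-P_t(w)|\le\varepsilon/2$ for all t ∈ T. We claim that some z ∈ K satisfies $P_t(z)\le c_t$ for all t ∈ T.

For a finite A ⊃ B, put $\Psi_A=\max_{t\in A}(P_t-c_t)$. Then $\Psi_A(w)\le\varepsilon/2$. Since $c_t\le f_t(u)+\varepsilon$, (11) gives $\Psi_A>\varepsilon$ on bd K. Hence a minimizer $z_A$ of $\Psi_A$ on K lies in int K. It follows that $0\in\sum_t\lambda_t\partial P_t(z_A)$ for a weight λ supported on the active indices. By Lemma 2, $z_A$ minimizes $P_\lambda$ on ℝⁿ. Therefore
$$c_\lambda+\Psi_A(z_A)=P_\lambda(z_A)\le(1-\theta)P_\lambda(w)+\theta P_\lambda(y)=c_\lambda.$$
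So all the compact sets $\{z\in K:\Psi_A(z)\le0\}$ are nonempty. The finite intersection property proves the claim.

*Step 3: an infeasible solution.* Apply Step 2 with w = u and y = x. We obtain z ∈ K with $\tilde P(z)\leqq\tilde f(u)+\varepsilon/2$ and $P_\mu(z)<v(\mu)$. By Lemma 1(i), there is w ∈ K such that $\tilde P(w)\leqq\tilde P(z)$ and $\tilde P(w)$ is minimal among the values of $\tilde P$ on K.

Since $P_\mu(w)<v(\mu)$, the point w is infeasible, and so w ∉ S(ρ). By (D1), some y ∈ ℝⁿ satisfies $\tilde P(y)\leqq\tilde P(w)$ and $\tilde P(y)\ne\tilde P(w)$. Step 2, applied to w and y, gives z′ ∈ K with $\tilde P(z')\leqq\tilde P(w)$ and $\tilde P(z')\ne\tilde P(w)$. This contradicts the minimality of $\tilde P(w)$. ∎

Together, these two theorems give our main result.

**Theorem 3.** *Assume (C) and (I), and let ρ\* ∈ [0,∞] be given by (5). For every dominance relation, in particular for nondominated and for weakly nondominated solutions,*
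$$S(\rho)=S\ \text{ if }\rho>\rho^*,\qquad S(\rho)\ne S\ \text{ if }0\le\rho<\rho^*.$$
*Hence the following are equivalent:*

*(a) S(ρ) = S for at least one ρ and one dominance relation;*

*(b) the penalization is exact for every dominance relation;*

*(c) ρ\* < ∞.*

*Moreover, $\rho^{(k)}=\rho^*$ for all k ≥ n.*

*Proof.* The displayed statement and the equivalences follow from Theorems 1 and 2. For k ≥ n we have $\rho^{(k)}\ge\rho^*$ by definition. The two theorems give $\rho^{(k)}\le\rho$ for every finite ρ > ρ\*, which proves the last assertion. ∎

With a Slater point, ρ\* can be estimated, and invexity is needed only on E. For scalar convex problems, estimates of this form are due to [6], [7].

**Theorem 4.** *Assume (C), and let ℋ be (n+1)-wise invex at each point of E. Suppose that $g_j(x_0)\le-\sigma<0$ for all j, and that*
$$\Delta=\sup\{f_t(x_0)-f_t(u):t\in T,\ u\in E\}<\infty.$$
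*Then ρ\* ≤ Δ/σ, and S(ρ) = S for every ρ > ρ\* and every dominance relation.*

*Proof.* If u ∈ E minimizes a locally Lipschitz function on Ω, then the Fritz John rule holds at u with ν₀ = 1. Indeed, if ν₀ = 0, then Lemma 2 would give $0=\sum\nu_jg_j(u)\le\sum\nu_jg_j(x_0)<0$.

Apply this to $f_\mu$ at a point u ∈ X(μ) ∩ E. We get ν ∈ Λ(μ,u), and Lemma 2 gives $f_\mu(u)\le f_\mu(x_0)-\sigma\sum\nu_j$. Thus κ(μ,u) ≤ Δ/σ, and Lemma 5 yields ρ\* ≤ Δ/σ.

Now let $P_t$, x, A, Φ, u and β be as at the beginning of the proof of Theorem 1. It again suffices to show that β ≤ 0. The Fritz John rule for Φ gives a system (9) at u, which involves only active indices t and j and has a nonnegative solution. Take such a solution (μ,ν) with at most n+1 nonzero entries. By Lemma 2,
$$f_\mu(y)+\sum_j\nu_jg_j(y)\ge f_\mu(u)=P_\mu(x)+\beta\quad\text{for all }y\in\mathbb R^n.$$
If ν = 0, then the choice y = x gives β ≤ 0. Otherwise $\mu\in\mathcal M_n$ and u ∈ X(μ). Lemma 5 then gives $P_\mu(x)\ge f_\mu(u)$, and again β ≤ 0. Hence (6) holds with $\bar\rho=\rho^*$, and Proposition 1 applies. ∎

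By (1), $\Delta\le f^R_0(x_0)-\inf_\Omega f^L_0$. We obtain the following uniform version of [15, Theorem 7].

**Corollary 1.** *Let Ω be compact, and let $g_j(x_0)\le-\sigma<0$ for all j. Suppose that ℋ is invex at each efficient point. Then (FO) and (FP(ρ)) have the same nondominated solutions, and the same weakly nondominated solutions, whenever*
$$\rho>\frac{f^R_0(x_0)-\min_\Omega f^L_0}{\sigma}.$$

Coercivity can be replaced by a local bound on the kernel.

**Theorem 5.** *Let ℋ be invex at every point of ℝⁿ, with a kernel such that η(x,·) is locally bounded for each x. Suppose that $g_j(x_0)\le-\sigma<0$ for all j, and that $f^L_0$ is bounded below on ℝⁿ. Put*
$$\Delta'=\sup\{f_t(x_0)-f_t(x):t\in T,\ x\in\mathbb R^n\}.$$
*Then Δ′ < ∞, and S(ρ) = S for every ρ > Δ′/σ and every dominance relation.*

*Proof.* Finiteness of Δ′ follows from (1). Put δ = ρσ − Δ′ > 0.

Let u ∉ Ω. For small s > 0, Lemma 3 with x = x′ = x₀ gives z such that
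$$f_t(z)\le f_t(u)+s\Delta',\qquad g_j(z)\le(1-s)g_j(u)-s\sigma$$
for all t and j. Constraints satisfied at u remain satisfied at z. For small s, the violation of each other constraint falls by at least sσ. Hence $\tilde P(z,\rho)+s\delta\leqq\tilde P(u,\rho)$, and u ∉ S(ρ). This proves S(ρ) ⊂ S.

Now let u ∈ S and suppose that $\tilde P(x,\rho)\lhd\tilde f(u)$. Then φ(x) > 0. Choose θ ∈ (0,1) with (1−θ)φ(x) = θσ. For all j and t,
$$(1-\theta)g_j(x)+\theta g_j(x_0)\le0,$$
$$(1-\theta)f_t(x)+\theta f_t(x_0)\le f_t(u)-(1-\theta)\rho\varphi(x)+\theta\Delta'=f_t(u)-\theta\delta.$$
Lemma 3 with x′ = x₀ gives z ∈ Ω and s > 0 such that $\tilde f(z)+s\theta\delta\leqq\tilde f(u)$. This contradicts u ∈ S. ∎

**Example 1.** On ℝ², put y₁ = x₁ and y₂ = x₂ + sin x₁. Let $\tilde c$ be the triangular fuzzy number (1,2,4), and let
$$\tilde f=\tilde c\,e^{y_2}+|y_1|,\qquad g_1=-y_2,\qquad g_2=y_1^2.$$
Each member of ℋ is a convex function composed with the diffeomorphism x ↦ y(x). Hence ℋ is invex with the kernel $Dy(u)^{-1}(y(x)-y(u))$. The feasible set is {0} × [0,∞), and (C) holds.

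For every weight, X(μ) = {0} and $\kappa(\mu,0)=c_\mu\in[1,4]$. By Theorem 3, the threshold is exactly 4. This problem is nonconvex, its feasible set is unbounded, and it has no Slater point. It also has no error bound: at y = (s,0) we have φ = s², while the distance to Ω is at least |s|.

## 6 Finite Termination of the Method

The convergence result [15, Theorem 8] concerns limit points that are assumed to exist and to be feasible. Under our hypotheses, no limit is needed. Consider the following version of the algorithm.

**Algorithm.** Choose ρ₀ > 0. For k = 0, 1, …, put $\rho_k=2^k\rho_0$. If $S(\rho_k)\ne\emptyset$, choose any $x_k\in S(\rho_k)$, and stop if $\varphi(x_k)=0$.

**Corollary 2.** *Under the hypotheses of Theorem 1 or of Theorem 4, the algorithm stops at a point of S after at most $2+\log_2\max\{1,\rho^*/\rho_0\}$ penalized problems.*

*Proof.* A feasible point of $S(\rho_k)$ lies in S. As soon as $\rho_k>\rho^*$, we have $S(\rho_k)=S\subset\Omega$, and this set is nonempty by Lemma 4. ∎

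## 7 The Choice of the Penalty Parameter and the Sharpness of the Results

**Remark 2.** Both outcomes occur at ρ = ρ\*. Take n = 1, g(x) = −x and the crisp objective x or x + x². In both cases ρ\* = 1, and S(1) = S holds only in the second. In the first case, the bound Δ/σ of Theorem 4 equals ρ\*.

The next example shows that n levels are needed in (5), even for convex problems.

**Example 2.** Let n ≥ 2 and $\mathbf 1=(1,\dots,1)$. Put
$$h_i(x)=\max\{x_i,\,-1,\,2\|x\|-2n-1\},\qquad i=1,\dots,n.$$
These convex functions coincide for ‖x‖ ≥ 2n+1 and take values in [−1, 2n+1] elsewhere. For i − 1 < nα ≤ i, define
$$f^L_\alpha=h_i+(2n+2)i,\qquad f^R_\alpha=h_i+(2n+2)(2n-i),$$
and use i = 1 at α = 0. This defines a fuzzy function. With the single constraint $g(x)=(\mathbf 1^Tx)^2\le0$, conditions (C) and (I) hold.

Any n−1 levels omit some $h_l$. The feasible point with $x_l=n-1$ and all other coordinates equal to −1 minimizes every $h_i$, i ≠ l, on ℝⁿ. By Lemma 5, κ(μ,u) = 0 for every weight μ carried by n−1 levels and every u ∈ X(μ). In particular, $\rho^{(n-1)}=0$.

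On the other hand, $\frac1n\sum h_i\ge\frac1n\mathbf 1^Tx$, so this average has the minimum value 0 on Ω, attained at the origin. At $x=-s\mathbf 1$, with s > 0 small, its penalized value is −s + ρn²s² < 0. By Lemma 5, ρ\* = ∞, so no parameter is exact.

If the constraint is replaced by $-\mathbf 1^Tx\le0$, then the Slater condition holds. The same computation, together with Theorem 4, gives $\rho^{(n-1)}=0<1/n\le\rho^*<\infty$.

We now show that (n+1)-wise invexity cannot be weakened to n-wise invexity in Theorems 3 and 4. The same example shows that Corollary 1 fails if the kernel is allowed to depend on α.

**Example 3.** Let n ≥ 2, let $e_1,\dots,e_n$ be the unit vectors, and put
$$g(x)=\|x\|^2-2\,\mathbf 1^Tx,\qquad q_i(x)=\|x+e_i\|-1.$$
The set Ω = {g ≤ 0} is a ball, and **1** is a Slater point. We have $|q_i-q_l|<2$ and $q_i(x)\ge x_i$. Therefore
$$\max_iq_i(y)\ge\|y\|^2/(2n)\quad\text{for all }y\in\Omega.\tag{12}$$

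*Construction.* Put $d_0=-2\cdot\mathbf 1$ and $d_l=d_0+(2n+1)e_l$ for l = 1, …, n. At the origin, every $q_i$ has derivative −2 in the direction d₀. The functions g and $q_i$, i ≠ l, have derivative −2 in the direction $d_l$. Choose r ∈ (0,1/2) so that all these derivatives are at most −1 for ‖x‖ ≤ 2r.

Let χ: ℝⁿ → [0,1] be smooth, equal to 1 for ‖x‖ ≤ r and equal to 0 for ‖x‖ ≥ 2r. Choose 0 < ε ≤ r²/(2n) such that $\varepsilon|\nabla\chi^Td_l|\le1/2$ everywhere, for l = 0, …, n. Let b: ℝ → [0,1] be smooth and nondecreasing, with b = 0 on (−∞,−1] and b = 1 on [0,∞). For k = 1, 2, …, define
$$F_{i,k}=q_i+\varepsilon2^{-k}\chi\,b(4^kq_i).$$
Set
$$f^L_\alpha=F_{i,k}-\varepsilon2^{1-k}+3i\quad\text{for }i-2^{1-k}<n\alpha\le i-2^{-k},\qquad f^L_{i/n}=q_i+3i,$$
$$f^R_\alpha=q_i+3(2n-i)\quad\text{for }i-1<n\alpha\le i,$$
and extend both to α = 0 by right-continuity. Since $0\le F_{i,k}-q_i\le\varepsilon2^{-k}$, these are the endpoints of a fuzzy function. We say that an endpoint function built from $q_i$ has *type i*.

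*Invexity.* Each $F_{i,k}-q_i$ is smooth and nonnegative. If ‖u‖ ≥ 2r, it vanishes at u together with its gradient. Thus x − u is a kernel for all of ℋ at such u.

Let ‖u‖ < 2r, and take a finite subfamily that omits g, or omits all functions of some type l. In the direction d₀ or $d_l$, respectively, each of its members has derivative at most −1/2 at u. A large multiple of this direction, depending on x, is then a kernel. Hence ℋ is n-wise invex everywhere, and $\{f^L_\alpha,f^R_\alpha,g\}$ is invex everywhere for each α.

*Failure of exactness.* Fix ρ ≥ 0 and put $x^k=-2\cdot4^{-k}\mathbf 1$. For large k we have $q_i(x^k)\le-4^{-k}$, so $F_{i,k}(x^k)<0$ for all i. Also $\varphi(x^k)=O(4^{-k})$. We can therefore fix k such that
$$F_{i,k}(x^k)+\rho\varphi(x^k)<\varepsilon2^{-k}\quad\text{for all }i.$$
In contrast, every y ∈ Ω satisfies $F_{i,k}(y)\ge\varepsilon2^{-k}$ for some i. For ‖y‖ ≤ r this holds because some $q_i(y)\ge0$. For ‖y‖ > r it holds because some $q_i(y)\ge\varepsilon$, by (12).

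The set $\{z:\tilde P(z,\rho)\leqq\tilde P(x^k,\rho)\}$ is thus disjoint from Ω. It is compact, because $f^R_0$ is coercive on ℝⁿ. By Lemma 1(i), it contains a point of S(ρ). Hence S(ρ) ≠ S for every ρ and every dominance relation.

*Finiteness of ρ\*.* Let u ∈ X(μ). If g(u) < 0, then κ(μ,u) = 0. Otherwise ‖∇g(u)‖ = 2√n, so (4) has a solution ν. If ‖u‖ ≥ 2r, all generalized gradients of the $f_t$ at u have norm at most 1, and so ν ≤ 1.

It remains to treat g(u) = 0 and ‖u‖ < 2r. By (12), $q_l(u)\ge0$ for some l. Since b′ = 0 on [0,∞), each function of type l has derivative at most $\|d_l\|+1/2$ at u in the direction $d_l$. The other endpoint functions have negative derivatives in this direction, and $\nabla g(u)^Td_l\le-1$. Multiplying (4) by $d_l$ gives $\nu\le\|d_l\|+1/2$. Thus ρ\* < ∞, although no parameter is exact.

The last example shows that (C) cannot be omitted from Theorems 3 and 4, and that the local bound on the kernel cannot be omitted from Theorem 5.

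**Example 4.** On ℝ³, put c(x₁) = 4 + arctan x₁ ∈ (2,6). For real k ≥ 1, let
$$F_k(x)=\arctan x_3-\arctan x_2+c(x_1)\arctan(kx_2^2),\qquad g(x)=x_3^2-x_2+c(x_1)x_2^2.$$
Set $f^L_\alpha=F_1$ for all α. Set $f^R_\alpha=F_1+10$ for α ≤ 1/2 and $f^R_\alpha=F_{1/(2\alpha-1)}$ for α > 1/2. This is a fuzzy function with smooth, uniformly bounded endpoints, and (0, 1/8, 0) is a Slater point.

If u₂ ≠ 0, every h ∈ ℋ satisfies $\partial h/\partial x_1\ge c'(u_1)\arctan(u_2^2)>0$ at u. If u₂ = 0, every h ∈ ℋ satisfies ∂h/∂x₂ = −1 at u. In both cases there is d(u) with $\nabla h(u)^Td(u)\le-1$ for all h ∈ ℋ. Hence ℋ is invex everywhere, with the kernel
$$\eta(x,u)=\Big(\sup_{h\in\mathcal H}|h(x)-h(u)|\Big)\,d(u).$$
At a feasible u, the vector d(u) is a feasible descent direction for every $f_\mu$. So all the sets X(μ) are empty, and ρ\* = 0.

For ρ > 0, let $s_\rho$ minimize arctan s + ρs². The minimum value β is negative, so $s_\rho\ne0$ and $w=(0,0,s_\rho)$ is infeasible. Suppose that $\tilde P(y,\rho)\leqq\tilde P(w,\rho)$. Then $F_k(y)+\rho\varphi(y)\le\beta<0$ for all k.

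If y₂ ≠ 0, then $\lim_{k\to\infty}F_k(y)\ge-\pi+c(y_1)\pi/2>0$, which is impossible. Hence y₂ = 0, and
$$F_k(y)+\rho\varphi(y)=\arctan y_3+\rho y_3^2\ge\beta.$$
It follows that $\tilde P(y,\rho)=\tilde P(w,\rho)$. Thus w is an infeasible point of S(ρ), for every ρ > 0 and every dominance relation.

## 8 Conclusions

Under the coercivity condition (C) and the invexity condition (I), exactness of the absolute value penalization of a fuzzy problem is equivalent to the finiteness of the multiplier bound ρ\*. This bound is the precise threshold, it is the same for nondominated and weakly nondominated solutions, and it involves at most n membership levels at a time. No constraint qualification enters the characterization. With a Slater point and a lower bound on the objective, explicit sufficient parameters are available under weaker invexity or, for a locally bounded global kernel, without coercivity. The examples show that for n ≥ 2 the numbers n and n+1 are optimal, and that coercivity cannot simply be dropped.

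We have not settled whether the necessity part, Theorem 2, remains true when invexity is assumed only on the efficient set itself.
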